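# The Causal Effect of Gaze on Choice is Identifiable in Drift Diffusion Models with Delayed Gaze Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

People tend to choose the option they look at. The attentional drift diffusion model (aDDM) explains this by an effect of gaze on the drift, and it is usually fitted as if gaze were exogenous. But gaze may instead follow the accumulated evidence or an unmeasured preference. In this work, we prove that the effect of gaze can be separated from these explanations using observational data alone. We assume that gaze shifts the drift without changing the noise, that the baseline drift and boundaries obey uniform smoothness bounds, and that gaze reacts to the evidence with some positive latency. The latency, the gaze rule, the baseline drift and the boundaries are unknown, and the last three may depend on hidden trial-level variables. The decision rate then has a square-root term just after a saccade, whose relative size is a universal constant times the causal effect, or a weighted mean of the effect if it varies across trials. This gives a closed-form consistent estimator. It attains the minimax rate over Hölder classes when very short fixations are rare. Identification extends to race models and to a uniform non-decision time of known range. Exact examples show that feedback can make the exact aDDM likelihood report an effect that does not exist, and that identification fails at zero latency.

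## 1. Introduction

**Drift diffusion models (DDMs)** describe a two-alternative decision by a latent evidence process that runs until it meets one of two boundaries (Ratcliff and McKoon, 2008). The boundary gives the choice, and the first passage time gives the decision time. The **attentional DDM (aDDM)** of Krajbich et al. (2010) lets the drift favor whichever option is being fixated. Its main use is to measure how strongly looking affects choosing.

Liu et al. (2026) showed that a popular shortcut for this measurement, the **time-averaged drift approximation (TADA)**, is inconsistent and can reverse scientific conclusions. They recommend the exact likelihood, which their algorithm evaluates quickly (Liu et al., 2025). Both methods treat the fixation trajectory as an exogenous covariate.

Whether it is exogenous is a central dispute of the field (Shimojo et al., 2003; Mormann and Russo, 2021). In models of optimal information sampling, gaze is steered by the evidence gathered so far (Callaway et al., 2021; Jang et al., 2021). Zylberberg et al. (2026) show that several classic signatures of the aDDM also arise when gaze only follows a decision already made. Experiments that impose the gaze (Armel et al., 2008) avoid the ambiguity, but they no longer study free viewing. We ask whether the effect of gaze can be recovered from free-viewing data when nobody knows what drives the eyes.

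In this paper, we show that it can, provided that gaze responds to the evidence with a positive delay. Such a delay is a basic feature of the saccadic system (Becker and Jürgens, 1979), and its length need not be known. For smooth diffusion models in which gaze shifts the drift, we prove the following.

1. The effect is identified by an explicit formula, under arbitrary delayed feedback and hidden confounding. If the effect varies across trials, the formula gives a weighted mean (Theorem 4.2).
2. A closed-form estimator is consistent. If very short fixations are rare, it attains the minimax rate, and a smaller bandwidth gives a normal limit with no nuisance parameters (Theorem 4.4).
3. Identification persists with a uniform non-decision time of known range, and in time-homogeneous multi-accumulator models with convex polyhedral boundaries (Section 4.4).
4. The exact likelihood can find a spurious effect under delayed feedback (Proposition 5.1). The delay assumption cannot be dropped (Theorem 5.2).

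## 2. Attentional Drift Diffusion Models with Feedback

Let $W$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The gaze $V(t)\in\{A,B\}$ is right-continuous, with finitely many jumps on bounded intervals. We call its jumps **saccades**. The evidence follows

$$
dX(t)=\big(\mu(t,X(t))+\Delta\,\mathbb 1_{V(t)=A}\big)\,dt+dW(t),\qquad \ell(0)<X(0)<u(0). \tag{1}
$$

The decision time is $\tau=\inf\{t:X(t)\notin(\ell(t),u(t))\}$. The choice $C$ is $A$ at the upper boundary and $B$ at the lower one. We observe independent, identically distributed copies of $(\tau,C,V|_{[0,\tau]})$.

The target is the **causal effect of gaze** $\Delta$, the change in drift produced by moving the eyes from $B$ to $A$. In the aDDM with ratings $r_A,r_B$, scale $\kappa$ and discount $\eta$,

$$
\mu=\kappa(\eta r_A-r_B),\qquad \Delta=\kappa(1-\eta)(r_A+r_B).
$$

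We allow $\mu,u,\ell,\Delta$ and $X(0)$ to be random and $\mathcal F_0$-measurable, with an unknown joint law. Thus $\mathcal F_0$ holds all hidden trial-level variables, such as the participant's true preferences. We make two assumptions.

**(L) Latency.** For some constant $\varepsilon>0$ and all $t$, the variable $V(t)$ is $\mathcal F_{\max(t-\varepsilon,0)}$-measurable.

**(S) Smoothness.** For some non-integer $\alpha>0$ and constant $K$, almost surely

$$
\|\mu\|_\alpha,\ \|\partial_x\mu\|_\alpha,\ \|u'\|_\alpha,\ \|\ell'\|_\alpha,\ |\Delta|\le K,\qquad 1/K\le u-\ell\le K.
$$

Here $\|\cdot\|_\alpha$ is the parabolic Hölder norm, of order $\alpha$ in $x$ and $\alpha/2$ in $t$.

Under (L), gaze may be any randomized function of the hidden variables, its own past, and the evidence path up to time $t-\varepsilon$. Exogenous gaze is a special case. Assumption (S) accommodates leak, urgency, collapsing boundaries, and bounded across-trial variability in the drift and starting point.

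## 3. A Saccade-Locked Estimator

Fix any $\rho\in(0,1]$. Call a saccade **eligible** if it occurs by time $1/\rho$ and ends a fixation of length at least $\rho$. A trial has at most $\rho^{-2}$ eligible saccades. Let $T$ be the last one before $\tau$, and set

$$
Z=\sqrt{\tau-T},\qquad S=\begin{cases}+1&\text{if }V(T)=C,\\-1&\text{otherwise.}\end{cases}
$$

If there is no such saccade, put $Z=\infty$ and $S=0$. Define

$$
G(h)=\mathbb P(Z\le h),\qquad H(h)=\mathbb E[S\,\mathbb 1_{Z\le h}],\qquad \gamma=\tfrac43\sqrt{2/\pi}.
$$

Let $p=\lfloor\alpha\rfloor+3$. For $j=2,3$, let $\psi_j$ be the polynomial of degree at most $p-2$ such that

$$
\int_0^1\psi_j(z)\,i z^{i-1}\,dz=\mathbb 1_{i=j},\qquad i=2,\dots,p. \tag{2}
$$

It exists because the Gram matrix of the monomials for the weight $z$ is invertible. Given $n$ trials and a bandwidth $h$, our estimator is

$$
\widehat\Delta_n=\frac1{\gamma h}\,\frac{\sum_{i:Z_i\le h}S_i\,\psi_3(Z_i/h)}{\sum_{i:Z_i\le h}\psi_2(Z_i/h)}, \tag{3}
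$$

with value $0$ if the denominator vanishes. For $\alpha<1$, the weights are $\psi_2(z)=9-12z$ and $\psi_3(z)=12z-8$.

The idea is that feedback and confounding determine which trials contain a saccade, but this selection is complete a time $\varepsilon$ before the eyes move. The noise that arrives in between smooths the evidence distribution. The drift change occurs at the saccade itself and is not smoothed.

Several ingredients are known. The square-root response of a threshold-crossing rate to an exogenous step input is familiar for integrate-and-fire neurons (Brunel et al., 2001; Fourcaud-Trocmé and Brunel, 2005). Expansions in powers of $\sqrt t$ are classical for heat content (van den Berg and Gilkey, 1994). Reading a causal effect from a singularity is the principle of regression kink designs (Card et al., 2015).

Existing identification results address other settings. Abbring and van den Berg (2003) allow endogenous treatment times in mixed proportional hazard models, while Beyhum et al. (2022) use an instrument. Abbring (2012) and Fudenberg et al. (2020) identify first passage models without an endogenous time-varying covariate. To our knowledge, it has not previously been shown that the square-root term survives unknown feedback and confounding and identifies the effect.

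## 4. Mathematical Analysis

Unless stated otherwise, the constants $M$, and those in $O(\cdot)$ and $\lesssim$, depend only on $K,\alpha,\varepsilon,\rho$, the dimension and the number of options. We set $\delta=\min(\varepsilon,\rho)/2$.

### 4.1 Preliminaries

We use the following standard facts about the **non-passage density (NPD)**, the density of a diffusion that has not yet been absorbed.

**Theorem 4.1.** *Let $dY=b(t,Y)\,dt+dW$ in $\mathbb R^d$, with $Y(0)=y_0$ and $\|b\|_\alpha+\|\nabla b\|_\alpha\lesssim1$. Kill $Y$ when it leaves a convex polyhedron or, for $d=1$, the region between two disjoint $C^1$ curves. Let $q(t,y)$ be the NPD.*

1. *For $\delta/2\le t\le\delta$, we have $q(t,y)\lesssim e^{-|y-y_0|^2/M}$.*
2. *Suppose that the region agrees with a fixed half-space in the ball of radius $2R$ about a boundary point. On the half-ball of radius $R$, for $3\delta/4\le t\le\delta$, the function $q$ solves $q_t=\frac12\nabla^2q-\nabla\cdot(bq)$ up to the flat boundary. It vanishes there and has a positive inward normal derivative. On this set, $\|q\|_{2+\alpha}$ is at most a constant, depending also on $R$, times the supremum of $q$ over the larger half-ball and $[\delta/2,\delta]$.*

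Part 1 is the Gaussian bound of Aronson (1968). Part 2 is boundary Schauder regularity (Ladyženskaja et al., 1968, Chapter IV, §10) together with Hopf's lemma (Friedman, 1964, Chapter 2).

A standard Brownian motion started at $z>0$ hits zero by time $1$ with probability $\operatorname{Erfc}(z/\sqrt2)\le e^{-z^2/2}$. Integration by parts gives

$$
\int_0^\infty z\operatorname{Erfc}(z/\sqrt2)\,dz=\frac12,\qquad \int_0^\infty z^2\operatorname{Erfc}(z/\sqrt2)\,dz=\frac\gamma2. \tag{4}
$$

### 4.2 Identification of the Causal Effect

**Theorem 4.2.** *Assume (L), (S) and $\mathbb P(Z<\infty)>0$. Then $\overline\Delta\triangleq\lim_{h\downarrow0}\mathbb E[\Delta\mid Z\le h]$ exists, and there are numbers $f>0$ and $g$ such that*

$$
G(h)=fh^2+O(h^3),\qquad H(h)=gh^2+\gamma f\,\overline\Delta\,h^3+o(h^3). \tag{5}
$$

*Consequently, the observed law determines $\overline\Delta$ through*

$$
\overline\Delta=\sqrt{\frac{9\pi}{8}}\ \lim_{h\downarrow0}\frac{H(h)-4H(h/2)}{h\,G(h)}. \tag{6}
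$$

*In particular, if $\Delta$ is the same on every trial, then $\Delta$ is identified.*

In general, $\overline\Delta$ is the mean effect among trials that end just after a saccade. In the aDDM, we can condition on ratings with $r_A+r_B\neq0$ and recover $\kappa(1-\eta)$.

The proof rests on a lemma about a single saccade.

**Lemma 4.3.** *Suppose that the coefficients in (1) are deterministic and satisfy (S), and that $X$ starts at time $T-\delta$ from any point strictly between the boundaries. Let the gaze be deterministic, constant on $[T-\delta,T)$, with a saccade at $T$ and the next at $T+L$, where $0<L\le\infty$. Fix a choice $c$. Put $s=1$ if $V(T)=c$ and $s=-1$ otherwise. Then, for $0<h\le1$,*

$$
\mathbb P(T<\tau\le T+h^2,\ C=c)=\sum_{i=2}^p a_ih^i+O\big(h^{3+\alpha}+h^3\mathbb 1_{L<h^2}\big),
$$

*where $|a_i|\lesssim1$, $a_2>0$ and $a_3=\gamma s\Delta\,a_2$.*

*Proof of Lemma 4.3.* By symmetry take $c=A$, and shift time so that $T=0$. Before the saccade, the distance $Y=u-X$ to the boundary satisfies $dY=-m(t,Y)\,dt-dW$, where

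$$
m(t,y)=\mu(t,u(t)-y)+\Delta\mathbb 1_{V(0-)=A}-u'(t).
$$

By (S), $\|m\|_\alpha+\|m_y\|_\alpha\lesssim1$. On $[0,L)$, the function $m$ is replaced by $\widetilde m=m+s\Delta$. We first take $L=\infty$.

*Step 1: the evidence at the saccade.* Apply Theorem 4.1 on $[-\delta,0]$ with $R=1/(2K)$. The NPD of $Y$ solves $q_t=\frac12q_{yy}+(mq)_y$ up to $y=0$. There $q=q_t=0$, so $\frac12q_{yy}=-mq_y$. Hence the NPD at time zero satisfies, on $[0,R]$,

$$
q(y)=\sum_{i=1}^{p-1}q_iy^i+O(y^{2+\alpha}),\qquad |q_i|\lesssim1,\quad q_1>0,\quad q_2=-m(0,0)\,q_1. \tag{7}
$$

The ratio $q_2/q_1$ does not depend on the starting point. This is why selection has no influence on the result.

*Step 2: rescaling.* The probability that $Y$ moves a distance $R$ within time $h^2$ is $O(e^{-1/(Mh^2)})$. Up to this error, we may discard $Y(0)>R$ and ignore the other boundary after time zero. The required probability is then

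$$
h\int_0^{R/h}q(hz)\,P_h(z)\,dz, \tag{8}
$$

where $P_h(z)$ is the probability of hitting zero from $hz$ within time $h^2$.

Let $B$ be a Brownian motion started at $z$, and let $\zeta$ be its first zero. By scaling and Girsanov's theorem, $P_h(z)=\mathbb E[e^{\xi}\mathbb 1_{\zeta\le1}]$, where

$$
\xi=-h\int_0^{\zeta\wedge1}\widetilde m(h^2t,hB_t)\,dB_t-\frac{h^2}2\int_0^{\zeta\wedge1}\widetilde m(h^2t,hB_t)^2\,dt.
$$

*Step 3: expansion in $h$.* For $t\le1$, the parabolic Taylor formula gives

$$
\widetilde m(h^2t,hy)=\sum_{j=0}^{\lfloor\alpha\rfloor}h^jm_j(t,y)+O\big(h^\alpha(1+|y|)^\alpha\big).
$$

The $m_j$ are polynomials with bounded coefficients, and $m_0=\widetilde m(0,0)$. By the Burkholder–Davis–Gundy inequality,

$$
\xi=\sum_{j=1}^{p-2}h^j\xi_j+h^{1+\alpha}\xi_*,
$$

where the $\xi_j$ do not depend on $h$. Each fixed moment of $\xi_j$ and $\xi_*$ is bounded by a polynomial in $z$, uniformly in $h$. On $\{\zeta\le1\}$ we have $\xi_1=\widetilde m(0,0)z$.

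Since $\widetilde m$ is bounded, each fixed moment of $\xi/h$ and $e^{|\xi|}$ is also bounded. Replacing $e^\xi$ by its Taylor polynomial of degree $p-2$ therefore costs $O(h^{p-1})=O(h^{1+\alpha})$ in $L^2$. Collect powers of $h$ and apply Cauchy–Schwarz with $\mathbb P(\zeta\le1)\le e^{-z^2/2}$. This yields

$$
P_h(z)=\sum_{j=0}^{p-2}h^jP^{(j)}(z)+O\big(h^{1+\alpha}e^{-z^2/8}\big),\qquad |P^{(j)}(z)|\lesssim e^{-z^2/8}, \tag{9}
$$

with $P^{(0)}(z)=\operatorname{Erfc}(z/\sqrt2)$ and $P^{(1)}(z)=\widetilde m(0,0)\,z\,P^{(0)}(z)$.

*Step 4: the coefficients.* Insert (7) and (9) into (8). Extending the integrals of the main terms to infinity causes an exponentially small error. We obtain the stated expansion, and (4) gives

$$
a_2=\frac{q_1}2,\qquad a_3=\frac\gamma2\big(q_2+\widetilde m(0,0)q_1\big)=\gamma s\Delta\,a_2.
$$

Finally, a later saccade matters only if $L<h^2$. For any bounded drift, $\|e^\xi-1\|_{L^2}\lesssim h$. Later saccades therefore change $P_h(z)$ by $O(he^{-z^2/4})$. Since $q(hz)\lesssim hz$, they change (8) by $O(h^3)$. ∎

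*Proof of Theorem 4.2.* Let $T_k$ be the $k$-th eligible saccade of the whole path $V$, with $T_k=\infty$ if there is none. Let $L_k$ be the length of the following fixation, and put $U_k=T_k-\delta$.

The event $\{U_k\le t\}$ depends only on $V|_{[0,t+\delta]}$, so (L) makes $U_k$ a stopping time. Since $2\delta\le\varepsilon$, the gaze on $[U_k,T_k+\delta]$ is $\mathcal F_{U_k}$-measurable. So are $X(U_k)$ and the coefficients. The increments of $W$ after $U_k$ are independent of $\mathcal F_{U_k}$.

For $h^2\le\delta$, Lemma 4.3 therefore applies conditionally on $\mathcal F_{U_k}$, on the event $\{U_k<\tau\}$. It gives bounded random coefficients $a_i^{k,c}$ and signs $s^{k,c}$. Set the coefficients to zero off this event.

Eligible saccades are at least $\rho$ apart. Thus $\{Z\le h\}$ is the disjoint union, over $k\le\rho^{-2}$ and $c$, of the events $\{T_k<\tau\le T_k+h^2,\ C=c\}$. Define

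$$
\Lambda=\sum_{k,c}a_2^{k,c},\qquad \omega(t)=\sum_k\mathbb P(T_k<\infty,\ L_k<t).
$$

Every $L_k$ is positive, so $\omega(t)\to0$ as $t\downarrow0$. Summing the conditional expansions and taking expectations gives

$$
G(h)=\sum_{i=2}^pG_ih^i+O\big(h^3e(h)\big),\qquad H(h)=\sum_{i=2}^pH_ih^i+O\big(h^3e(h)\big), \tag{10}
$$

where $e(h)=h^\alpha+\omega(h^2)$. Here $f\triangleq G_2=\mathbb E\Lambda$ is positive, because $\mathbb P(U_k<\tau)>0$ for some $k$. Since $(s^{k,c})^2=1$,

$$
H_3=\mathbb E\sum_{k,c}s^{k,c}a_3^{k,c}=\gamma\,\mathbb E[\Delta\Lambda].
$$

As $\Delta$ is $\mathcal F_0$-measurable, the same summation gives $\mathbb E[\Delta\mathbb 1_{Z\le h}]=\mathbb E[\Delta\Lambda]h^2+O(h^3)$. Hence $\overline\Delta=\mathbb E[\Delta\Lambda]/f$, which proves (5). Formula (6) follows from $H(h)-4H(h/2)=\frac12\gamma f\overline\Delta h^3+o(h^3)$. ∎

### 4.3 Consistency and Optimality of the Estimator

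Let $\mathcal M$ be the class of models that satisfy (L) and (S) with given $\alpha,K,\varepsilon$, and for which

$$
f\ge1/K,\qquad \omega(t)\le Kt^{\alpha/2}\quad\text{for all }t>0.
$$

The last condition says that very short fixations are rare. For suitable $K$, it holds for every $\alpha$ if fixations have a minimum duration. It holds for $\alpha<8$ if their durations are independent gamma variables of shape 4, the shape used by Liu et al. (2026).

**Theorem 4.4.**

1. *Under the assumptions of Theorem 4.2, if $h\to0$ and $nh^4\to\infty$, then $\widehat\Delta_n\to\overline\Delta$ in probability.*
2. *Take $h=n^{-1/(2\alpha+4)}$ and truncate $\widehat\Delta_n$ to $[-K,K]$. Then*
$$
\sup_{\mathcal M}\mathbb E(\widehat\Delta_n-\overline\Delta)^2\lesssim n^{-\alpha/(\alpha+2)}.
$$
3. *For a model in $\mathcal M$, suppose that $nh^4\to\infty$ and $nh^{4+2\alpha}\to0$. Let $N_h=\#\{i:Z_i\le h\}$. Then*
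$$
h\sqrt{N_h}\,(\widehat\Delta_n-\overline\Delta)\xrightarrow{d}\mathcal N\Big(0,\ \frac2{\gamma^2}\int_0^1z\,\psi_3(z)^2\,dz\Big).
$$
*For $\alpha<1$, this variance is $9\pi/4$.*
4. *If $K$ is large enough, depending on $\alpha$, then for all large $n$ every estimator $\widetilde\Delta_n$ based on the full data satisfies*
$$
\sup_{\mathcal M}\mathbb E(\widetilde\Delta_n-\overline\Delta)^2\gtrsim n^{-\alpha/(\alpha+2)}.
$$
*This holds even among models with deterministic gaze and no hidden variables.*

Thus feedback and confounding do not worsen the minimax rate over these classes. The root mean squared error is of order $n^{-\alpha/(2\alpha+4)}$, and its exponent approaches the parametric value $1/2$ as the smoothness grows. Part 3 gives confidence intervals and a test for the absence of an effect, with no model of the gaze.

*Proof of Theorem 4.4.* Write $\widehat\Delta_n=A_n/(\gamma B_n)$, where

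$$
A_n=\frac1{nh^3}\sum_{Z_i\le h}S_i\psi_3(Z_i/h),\qquad B_n=\frac1{nh^2}\sum_{Z_i\le h}\psi_2(Z_i/h).
$$

We have $\mathbb EA_n=h^{-3}\int_0^h\psi_3(z/h)\,dH(z)$. By (2), the polynomial part of (10) contributes exactly $H_3$. Integration by parts bounds the contribution of the remainder by $O(e(h))$. Treating $B_n$ in the same way, and using $G(h)\lesssim h^2$, we get

$$
\begin{aligned}
\mathbb EA_n&=\gamma f\overline\Delta+O(e(h)),&\operatorname{Var}A_n&\lesssim (nh^4)^{-1},\\
\mathbb EB_n&=f+O(he(h)),&\operatorname{Var}B_n&\lesssim (nh^2)^{-1}.
\end{aligned} \tag{11}
$$

Part 1 follows.

On $\mathcal M$ we have $e(h)\lesssim h^\alpha$. When $B_n\ge f/2$,

$$
|\widehat\Delta_n-\overline\Delta|\lesssim|A_n-\gamma f\overline\Delta|+|B_n-f|.
$$

The complementary event has probability $O(\mathbb E(B_n-f)^2)$, and the truncated error is always at most $2K$. The mean squared error is therefore $O(h^{2\alpha}+(nh^4)^{-1})$, which proves part 2.

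For part 3, (5) gives

$$
nh^4\operatorname{Var}A_n\to2f\int_0^1z\,\psi_3(z)^2\,dz.
$$

The independent summands of $\sqrt{nh^4}A_n$ are bounded by $O((nh^2)^{-1/2})$, so Lindeberg's theorem applies. By (11), the bias of $A_n$ and the error $B_n-f$ are negligible on this scale. Since $N_h/(nh^2)\to f$ in probability, Slutsky's theorem gives the limit. For $\psi_3(z)=12z-8$, the variance is $8/\gamma^2=9\pi/4$.

Part 4 is proved in Appendix A. ∎

### 4.4 Non-decision Time and Multiple Alternatives

The response may be recorded after the decision, and the eyes may move toward the chosen option in the meantime.

**Corollary 4.5.** *Under the assumptions of Theorem 4.2, suppose that we observe only $C$, the response time $\tau+T_{\rm nd}$, and the gaze up to the response. Let $T_{\rm nd}$ be independent of $(\tau,C,V)$ and uniform on a known interval $[t_0,t_1]$, with $0\le t_0<t_1$. Then $\overline\Delta$ is identified.*

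*Proof.* For $s=\pm1$, let $\Gamma_s(I)$ be the expected number of eligible saccades with $\tau-T_k\in I$ that go toward ($s=1$) or away from ($s=-1$) the chosen option. This is a finite measure on $\mathbb R$.

The corresponding measure of the lags $\tau+T_{\rm nd}-T_k$ is observable on $(0,\infty)$. With $w=t_1-t_0$, its density is $b_s(t)=\Gamma_s((t-t_1,t-t_0])/w$. Hence, for almost every $x>0$,

$$
\Gamma_s((x,\infty))=w\sum_{j\ge0}b_s(x+t_1+jw).
$$

By right-continuity, this determines $\Gamma_s$ on $(0,\infty)$. For $h^2<\rho$ we have $\mathbb P(Z\le h,S=s)=\Gamma_s((0,h^2])$, so (6) applies. ∎

Next, let $V$ take finitely many values and consider the $d$-dimensional accumulator

$$
dX=\big(\mu(X)+\beta_{V(t)}\big)\,dt+dW. \tag{12}
$$

It starts in $D=\{x:n_j\cdot x<b_j,\ j=1,\dots,J\}$, and option $c$ is chosen on exit through face $c$. The $n_j$ are fixed distinct unit vectors, and each face has nonempty interior in its hyperplane. This includes attentional race models. The quantities $\mu,\beta_v,b_j,X(0)$ may be $\mathcal F_0$-measurable.

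**Theorem 4.6.** *In model (12), assume (L), and let the $\beta_v$, the function $\mu$ and its first two derivatives be bounded by $K$. Suppose that an eligible saccade from $v$ to $v'$ precedes $\tau$ with positive probability. Let $E_h$ be the event that such a saccade is followed within time $h^2$ by choice $c$. Then, for some $f>0$,*

$$
\mathbb P(E_h)=fh^2\big(1+\gamma\overline\Delta h+o(h)\big),\qquad \overline\Delta=\lim_{h\downarrow0}\mathbb E\big[n_c\cdot(\beta_{v'}-\beta_v)\mid E_h\big].
$$

*In particular, this $\overline\Delta$ is identified.*

The proof is in Appendix B.

## 5. Analytical Examples

### 5.1 DDM with One-sided Boundary

The counterexample of Liu et al. (2026) has one boundary and a drift that drops from $\mu$ to $0$ at a fixed time $T$. Expanding their two formulas for the first passage time density gives, as $t\downarrow0$,

$$
\frac{f_{\rm aDDM}(T+t)}{f_{\rm aDDM}(T)}=1-\mu\sqrt{\frac{8t}\pi}+O(t),\qquad \frac{f_{\rm TADA}(T+t)}{f_{\rm TADA}(T)}=1+O(t).
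$$

The first expression integrates over $[0,h^2]$ to $h^2(1-\gamma\mu h+O(h^2))$, in agreement with Lemma 4.3. TADA omits the term that identifies the effect.

### 5.2 A Spurious Attentional Effect

Let $X=W$, with boundaries $\pm1$, so that gaze has no effect. The gaze starts on $A$. At a fixed time $T>\varepsilon$ it moves to $B$ if $X(T-\varepsilon)<0$, and it never moves otherwise. An analyst fits an aDDM with drift $\theta$ during $A$ and $-\theta$ during $B$, where $\theta\ge0$, holding the other parameters at their true values.

**Proposition 5.1.** *For both the exact aDDM likelihood and TADA, the maximizer $\widehat\theta_n$ satisfies $\liminf\widehat\theta_n>0$ almost surely. The likelihood ratio test with any fixed critical value rejects the true hypothesis $\theta=0$ with probability tending to one.*

*Proof.* Let $F=\{\tau>T,\ X(T-\varepsilon)<0\}$. By Girsanov's theorem, the exact likelihood ratio of $\theta$ to $0$ is $e^{\theta X(\tau)-\theta^2\tau/2}$ off $F$. On $F$ it is

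$$
e^{-\theta^2\tau/2}\,\mathbb E\big[e^{\theta(2X(T)-X(\tau))}\mid\tau,C\big].
$$

By Jensen's inequality and symmetry, its logarithm $l(\theta)$ satisfies

$$
\theta Q-\theta^2\tau/2\le l(\theta)\le3\theta,\qquad Q=X(\tau)\big(1-2\varphi(\tau)\mathbb 1_F\big), \tag{13}
$$

where $\varphi(\tau)=1-\mathbb E[X(T)X(\tau)\mid\tau]\in(0,2)$ for $\tau>T$. The TADA log-likelihood ratio satisfies (13) with $\varphi(\tau)=(\tau-T)/\tau$.

In both cases, $\mathbb EQ=-2\mathbb E[X(\tau)\varphi(\tau)\mathbb 1_F]$. Paths that return to zero between $T-\varepsilon$ and $\tau$ contribute nothing, by reflection at the first return. The other paths in $F$ have positive probability and exit at $-1$. Hence $\mathbb EQ>0$.

It follows that $\mathbb El(\theta_0)>0$ for a small $\theta_0>0$. By the strong law, the maximized log-likelihood ratio grows at least linearly in $n$. The upper bound in (13) then gives $\liminf\widehat\theta_n\ge\mathbb El(\theta_0)/3$. ∎

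On the same data, the estimator (3) converges to zero under the bandwidth conditions of Theorem 4.4, provided that $\rho\le T\le1/\rho$.

### 5.3 A Hidden Attentional Effect

Without latency, feedback can cancel an effect of any size exactly.

**Theorem 5.2.** *For every $\Delta\ne0$, there is a model (1) with constant coefficients, a random starting point, and saccade rates that are bounded functions of the current evidence and gaze, whose observations have the same law as those of a model with no gaze effect and exogenous gaze.*

*Proof.* Take boundaries $\pm\pi/2$ and $\mu=-\Delta/2$. Let $w\in(0,1)$ solve $(1-w)(9-w)=w\Delta^2$, and put

$$
a=\frac{3(1-w)}{9-w},\qquad b=-\frac{w\Delta}{9-w},\qquad \lambda=\frac w2,\qquad \nu=\frac{9-w^2}{4w}.
$$

Define $\phi(x)=\cos x+a\cos3x$ and $\chi(x)=b(\sin x+\sin3x)$. Comparing coefficients shows that

$$
\phi''-\Delta\chi'=-w\phi,\qquad \chi''-\Delta\phi'=-\frac9w\chi.
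$$

Therefore $q_A=\phi+\chi$ and $q_B=\phi-\chi$ satisfy

$$
\tfrac12q_A''-\tfrac\Delta2q_A'-\nu q_B=-(\lambda+\nu)q_A. \tag{14}
$$

The same equation holds with $A,B$ exchanged and $\Delta$ replaced by $-\Delta$. We can also write

$$
q_{A},\,q_B=\cos x\,\big[(1+a)\cos^2x+(1-3a)\sin^2x\pm4b\sin x\cos x\big].
$$

The quadratic forms in brackets are positive definite, because

$$
(1+a)(1-3a)=\frac{32w(3-w)}{(9-w)^2}>\frac{4w(1-w)}{9-w}=4b^2.
$$

So $q_A$ and $q_B$ are positive inside the interval, vanish at its ends, and have ratios bounded in both directions. They have equal integrals, and we normalize them to probability densities.

Start with gaze $A$ and evidence density $q_A$. Let gaze leave $A$ at rate $\nu q_B(X)/q_A(X)$ and leave $B$ at rate $\nu q_A(X)/q_B(X)$.

By (14), at time $t$ the evidence has sub-probability density $e^{-(\lambda+\nu)t}q_A$ on the event that neither a saccade nor a decision has occurred. A saccade thus occurs at rate $\nu$ and leaves the evidence with density $q_B$, whatever its time. A decision occurs at rate $\lambda$. The two boundary fluxes are equal, since $\phi$ is even and $\chi'(\pm\pi/2)=0$. The argument repeats for each fixation.

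The observed gaze therefore switches at constant rate $\nu$ until an independent exponential time of rate $\lambda$, and the choice is an independent fair coin. The same law arises from driftless evidence between $\pm\pi/(2\sqrt w)$, started from the density proportional to $\cos(\sqrt w\,x)$, with independent gaze switching at rate $\nu$. ∎

## 6. Conclusion

Computing the aDDM likelihood exactly removes the error of time averaging, but it does not protect against gaze that follows the evidence. We have shown that, in smooth diffusion models, the effect of gaze can be measured without knowing how gaze is generated. Any positive latency suffices, while zero latency permits exact non-identification.

The result has limits. It identifies the change in drift, which gives $\kappa(1-\eta)$ in the aDDM, and it does not separate $\kappa$ from $\eta$. It assumes that the drift changes abruptly at the recorded saccade and that the noise level does not change. The rates require exactly observed decision times. For a random non-decision time, we have proved only identification, and only for a known uniform law. The estimator uses only trials that end soon after a saccade, and we have not studied its finite-sample performance. Extending the analysis to a non-decision time of unknown law is the most useful next step.

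## Appendix A. Proof of Theorem 4.4, Part 4

Let $X(0)=0$ and $u=-\ell=1$. Let the gaze be $B$ before time $1$ and $A$ afterwards. Put $h=n^{-1/(2\alpha+4)}$ and $\theta=h^\alpha$, with $n$ so large that $h^2\le1/2$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi(t)+\chi(-t)=1$. Compare

$$
\text{model 0: }\ \Delta=0,\ \mu=0;\qquad\qquad \text{model 1: }\ \Delta=\theta,\ \mu(t)=-\theta\,\chi\big((t-1)/h^2\big).
$$

*Both models lie in $\mathcal M$.* The norm $\|\mu\|_\alpha$ is bounded by a constant times $\theta h^{-\alpha}=1$, and $\omega=0$. By the proof of Lemma 4.3, $f$ is half the sum of the inward boundary slopes of the NPD at time $1$. On paths that survive to time $1$, integration by parts gives $|\int_0^1\mu\,dX|\le\theta$. The Girsanov density up to time $1$ is thus at least $e^{-2}$ on these paths. So $f$ in model 1 is at least $e^{-2}$ times its fixed positive value in model 0, and a large $K$ suffices.

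*The observations are close.* The total drift in model 1 is $b(t)=\mu(t)+\theta\mathbb 1_{t\ge1}$. It is supported in $[t_-,t_+]=[1-h^2,1+h^2]$, and

$$
\int b\,dt=0,\qquad \int b^2\,dt\le2\theta^2h^2.
$$

Work under model 0, where $X=W$. The unstopped paths have likelihood ratio $\mathcal E=\exp(\int b\,dW-\frac12\int b^2dt)$, and

$$
v\triangleq\|\mathcal E-1\|_{L^4}^2\lesssim\theta^2h^2.
$$

Since $\int b\,dt=0$, the variable $\mathcal E$ is independent of $\mathcal G=\sigma(W|_{[0,t_-]},W(t_+))$.

Let $\mathcal O=\sigma(W|_{[0,t_-]},\ \tau\wedge t_+,\ W(\tau\wedge t_+))$. The two models have the same dynamics after $t_+$. The $\chi^2$ divergence between their observation laws is therefore at most $\mathbb E\big[\mathbb E[\mathcal E-1\mid\mathcal O]^2\big]$. Put $F=\{t_-<\tau\le t_+\}$ and $I=\mathbb E[\mathbb P(F\mid\mathcal F_{t_-})^{1/2}]$. We split the expectation into three parts.

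- The event $\{\tau\le t_-\}$ contributes zero, by independence.
- The event $F$ contributes at most $\mathbb E[(\mathcal E-1)^2\mathbb 1_F]\le vI$, by Jensen's inequality and conditional Cauchy–Schwarz.
- The event $\{\tau>t_+\}$ contributes $\mathbb E[N^2/\Pi]$, where $\Pi=\mathbb P(\tau>t_+\mid\mathcal G)$, $N=\mathbb E[(\mathcal E-1)\mathbb 1_{\tau>t_+}\mid\mathcal G]$, and $0/0=0$. On $\{\tau>t_-\}$, independence also gives $N=-\mathbb E[(\mathcal E-1)\mathbb 1_F\mid\mathcal G]$. Applying Cauchy–Schwarz to both expressions yields $N^2\le v\min(\Pi,1-\Pi)\le2v\Pi(1-\Pi)$. The contribution is thus at most $2v\,\mathbb P(F)\le2vI$.

At distance $y$ from the nearer boundary, the NPD at time $t_-$ is $O(y)$. The probability of exiting within the next $2h^2$ time units is at most $2e^{-y^2/(4h^2)}$. Hence

$$
I\lesssim\int_0^\infty ye^{-y^2/(8h^2)}\,dy\lesssim h^2.
$$

The divergence for one trial is $O(\theta^2h^4)=O(1/n)$, so the divergence for $n$ trials is bounded. The two-point method (Tsybakov, 2009, Theorem 2.2) shows that every estimator has mean squared error $\gtrsim\theta^2=n^{-\alpha/(\alpha+2)}$ in one of the two models. ∎

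## Appendix B. Proof of Theorem 4.6

Condition at time $T-\delta$, as in the proof of Theorem 4.2. We may then treat the coefficients, the gaze up to $T+\delta$, and $x_0=X(T-\delta)$ as deterministic. Let $F_h=\{T<\tau\le T+h^2,\ C=c\}$ and $\Delta=n_c\cdot(\beta_{v'}-\beta_v)$. It suffices to find $0<a\lesssim1$ such that

$$
h^{-3}\big(\mathbb P(F_h)-ah^2\big)\to\gamma\Delta a, \tag{B.1}
$$

with the left side bounded uniformly over the conditioning variables and $h^2\le\delta$. Summation over eligible saccades and dominated convergence then finish the proof as before.

Let $\mathbb P^0$ be the law under which the drift $b=\mu+\beta_v$ is kept after $T$. Let $q$ be the NPD at time $T$, which is the same under both laws. Write $x=\bar x-hzn_c$, with $\bar x$ in the hyperplane of face $c$, and let $\bar x_0$ be the projection of $x_0$ on that hyperplane.

*The effect of the saccade.* The function $q$ is at most the NPD for the half-space $\{n_c\cdot x<b_c\}$. Theorem 4.1, with $\alpha=1/2$, therefore gives

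$$
q(\bar x-hzn_c)\lesssim hz\,e^{-|\bar x-\bar x_0|^2/M}.
$$

Let $\mathcal E$ be the Girsanov density of $\mathbb P$ with respect to $\mathbb P^0$, stopped at $\tau\wedge(T+h^2)$. Given survival and $X(T)=x$, boundedness of the drifts and Cauchy–Schwarz give

$$
\mathbb P^0_x(F_h)\lesssim e^{-z^2/4},\qquad \big|\mathbb E^0_x[(\mathcal E-1)\mathbb 1_{F_h}]\big|\lesssim he^{-z^2/8}.
$$

If $\bar x$ lies outside the closed face, then $q(\bar x-hzn_c)=0$ for small $h$. If it lies in the interior of the face, then $q(\bar x-hzn_c)/h\to zq_1(\bar x)$, where $q_1>0$ is the inward normal derivative. In the second case, the rescaled process converges to a Brownian motion in a half-space, so

$$
\mathbb P^0_x(F_h)\to\operatorname{Erfc}(z/\sqrt2),\qquad h^{-1}\mathbb E^0_x[(\mathcal E-1)\mathbb 1_{F_h}]\to\Delta z\operatorname{Erfc}(z/\sqrt2).
$$

For the last limit, no further saccade intervenes when $h$ is small. Thus $(\mathcal E-1)/h$ converges to the inner product of $\beta_{v'}-\beta_v$ with the rescaled displacement, and it is bounded in $L^2$. At exit, the normal displacement is $z$ and the tangential displacement has conditional mean zero.

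Put $a=\frac12\int q_1(\bar x)\,d\bar x$, integrating over the face. Since $dx=h\,d\bar x\,dz$, dominated convergence and (4) yield

$$
h^{-2}\,\mathbb P^0(F_h)\to a,\qquad h^{-3}\big(\mathbb P(F_h)-\mathbb P^0(F_h)\big)\to\gamma\Delta a, \tag{B.2}
$$

with both ratios uniformly bounded.

*There is no cubic term without the saccade.* Let $P_t$ be the killed semigroup with drift $b$, and let $\varphi(x)$ be the probability of eventually choosing $c$ from $x$ under that drift. If $q_*$ is the NPD at time $T-\delta/2$, then

$$
\mathbb P^0(F_h)=\int_Dq_*\,\big(P_{\delta/2}\varphi-P_{\delta/2+h^2}\varphi\big)\,dx. \tag{B.3}
$$

Use the weight $w(x)=\exp(-\sqrt{1+|x-x_0|^2})$. The generator can be written as

$$
\frac1{2w}\nabla\cdot(w\nabla)+\Big(b-\frac12\nabla\log w\Big)\cdot\nabla.
$$

The first term is self-adjoint on $L^2(D,w\,dx)$ with Dirichlet conditions, and the second has bounded coefficients. The associated form is closed and sectorial, so $P_t$ is an analytic semigroup on this space, with constants depending only on $K$ (Ouhabaz, 2005, Chapter 1). In particular, $\|\partial_t^2P_t\|\lesssim1$ on $[\delta/2,2\delta]$.

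Both $\varphi$ and $q_*/w$ have bounded norm in this space, the latter by the Gaussian bound. So (B.3) has a bounded second derivative as a function of $h^2$. With the first limit in (B.2), this gives $\mathbb P^0(F_h)=ah^2+O(h^4)$. The second limit in (B.2) now gives (B.1). ∎
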